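\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\cocl}{\overline{co}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Direct Existence Proof for\\ Time-varying Projected Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Hauswirth, Suboti\'c, Bolognani, Hug and D\"orfler that projected dynamical systems on forward Lipschitz domains have Krasovskii solutions. We give a short proof that invokes no viability theorem and no other existence result for differential inclusions. It rests on two observations. Every open neighborhood of the graph of the projected vector field contains a polygonal trajectory, and outer regularity of Lebesgue measure provides neighborhoods so thin that limits of these polygons are solutions. The vector field need not be continuous in the state. We also make explicit an integrability condition that the original proof uses tacitly and that cannot be omitted.
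\end{abstract}

\section{Introduction}

When a feedback controller steers a physical system such as a power grid towards an optimal operating point, saturation and conservation laws confine the state to a feasible set. The closed loop is commonly modeled as a \emph{projected dynamical system}~\cite{henry,cornet,nagurney}, in which the commanded velocity is replaced by a nearest feasible one. The feasible set may be irregular~\cite{irregular} and may move~\cite{bivas}. The projected vector field is then discontinuous in both state and time, and it is not obvious that trajectories exist.

Hauswirth, Suboti\'c, Bolognani, Hug and D\"orfler~\cite[Thm~2]{source} showed that \emph{Krasovskii solutions} exist if the domain has a closed graph and is \emph{forward Lipschitz continuous}. Their proof regularizes the projected field, argues that the result is measurable in time, closed in the state and integrably bounded, and then applies a viability theorem of Tallos~\cite{tallos}. The construction of a trajectory is thus left to that theorem.

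The difficulty in this construction is that the regularization acts on the state only. A velocity that is admissible at one instant need not be nearly admissible just afterwards, so the Euler scheme of autonomous viability theory~\cite{haddad,aubin} does not apply as it stands. Measurable viability theory~\cite{tallos,bothe92,fpr,gavioli} overcomes this with additional machinery. The shortest treatment we know~\cite{carja} approximates the right-hand side by Aumann integral means and appeals to an earlier viability theorem. Recent work in infinite dimensions uses Zorn's lemma~\cite{bonnet}, or the Scorza-Dragoni property with a separate analysis of exceptional times~\cite{bothe26}.

In this paper, we replace the graph of the projected field by a slightly larger \emph{open} set. In an open set a velocity does remain admissible for a while, and a polygon with finitely many edges can be built by a topological argument that treats all times alike. No property of the regularized field has to be verified, and we need no set-valued integrals, Lebesgue points or transfinite constructions. The proof consists of three short lemmas and one passage to the limit, and it quotes only textbook real analysis. The lemmas adapt classical devices, which we credit where they appear; our contribution is their combination.

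Section~\ref{sec:prelim} contains the three lemmas. Section~\ref{sec:pds} states and proves the existence theorem, and Section~\ref{sec:app} applies it to a generator with a discontinuous feedback law.

\section{Preliminaries \& Auxiliary Results}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\bbB$ for the closed unit ball, and $\co A$ and $\cocl A$ for the convex hull of $A$ and its closure. The distance from $z$ to $A$ is $d(z,A)$, with $d(z,\emptyset)=\infty$. For $A\subset\bbR$, the Lebesgue measure is $|A|$ and the indicator function is $\mathbf 1_A$. Integrable functions may be infinite on a null set. A subset of $\bbR\times\bbR^q$, or a function on it, is \emph{jointly measurable} if it is measurable for the product of the Lebesgue $\sigma$-algebra in time and the Borel $\sigma$-algebra on $\bbR^q$.

Besides Gronwall's inequality and the outer regularity of Lebesgue measure, we use two standard facts.
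\begin{itemize}
\item \emph{Measurable projection}~\cite[Thm~III.23]{castaing}. The projection onto $\bbR$ of a jointly measurable subset of $\bbR\times\bbR^q$ is Lebesgue measurable.
\item \emph{Weak compactness} (Dunford--Pettis and Mazur~\cite[Thm~4.30, Cor~3.8, Thm~4.9]{brezis}). A sequence in $L^1([0,1];\bbR^n)$ that is dominated by one integrable function has a subsequence $\{u_k\}$ with a weak limit $u$. Moreover, there are $\tilde u_j\in\co\{u_k \mid k\ge j\}$ with $\tilde u_j\to u$ almost everywhere.
\end{itemize}

\subsection{Distance to the temporal tangent cone}

Let $\calX:\bbR\rightrightarrows\bbR^n$ be a set-valued map with non-empty values. The next two definitions are those of~\cite{source}.

\begin{definition}[Temporal tangent cone]
For $x\in\calX(t)$, the set $T^t_x\calX$ consists of all limits of slopes $\frac{y_k-x}{s_k-t}$, where $s_k>t$, $s_k\to t$ and $y_k\in\calX(s_k)$.
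\end{definition}

\begin{definition}[Forward Lipschitz continuity]
The domain $\calX$ is \emph{forward Lipschitz continuous} with constant $L>0$ if for each $t$ there is $D>0$ such that
\begin{equation}\label{eq:fl}
\calX(t)\subset\calX(t+\delta)+\delta L\bbB\qquad\text{for all }\delta\in[0,D).
\end{equation}
\end{definition}

All that we need from~\eqref{eq:fl} is the following lemma. Its compactness step is the one used in~\cite[Thm~1]{source}.

\begin{lemma}\label{lem:dist}
Let $\calX$ be forward Lipschitz continuous with constant $L$. There is a Borel function $\rho:\bbR\times\bbR^n\times\bbR^n\to[0,\infty]$ such that, whenever $x\in\calX(t)$,
\begin{equation}\label{eq:rho}
\rho(t,x,w)=\min_{v\in T^t_x\calX}\|v-w\|\le L+\|w\|.
\end{equation}
In particular, the minimum is attained.
\end{lemma}

\begin{proof}
Let $\rho$ be the limit of the nondecreasing sequence
\[
\rho_j(t,x,w):=\inf_{\substack{t<s<t+1/j\\ y\in\calX(s)}}\Big\|\frac{y-x}{s-t}-w\Big\|.
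\]
A pair $(s,y)$ that enters this infimum at time $t$ also enters it at all nearby times. Hence $\rho_j$ is upper semicontinuous, and $\rho$ is Borel.

Fix $w$ and $x\in\calX(t)$. Every $v\in T^t_x\calX$ satisfies $\|v-w\|\ge\rho_j$ for all $j$, so $\|v-w\|\ge\rho$. By~\eqref{eq:fl}, each infimum includes a slope of norm at most $L$, so $\rho\le L+\|w\|$. Finally, choose for each $j$ a slope that attains $\rho_j$ up to $1/j$. These slopes are bounded, and any cluster point is an element of $T^t_x\calX$ at distance $\rho$ from $w$.
\end{proof}

\subsection{Polygons in open sets}

A \emph{polygon} is a continuous, piecewise affine map $p:[0,s]\to\bbR^n$ with finitely many pieces; we allow $s=0$. It \emph{follows} a set $W\subset\bbR\times\bbR^n\times\bbR^n$ if $(t,p(t),\dot p(t))\in W$ for all but finitely many $t\in[0,s]$. The next lemma is a version of the Euler construction of~\cite{haddad,aubin}, with an arbitrary open set in place of a uniform neighborhood of a graph.

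\begin{lemma}\label{lem:poly}
Let $\calX$ have a closed graph and let $x_0\in\calX(0)$. Let $W$ be open and $c:[0,1]\to[0,\infty]$ integrable. Assume that for every $t\in[0,1]$,
\begin{itemize}
\item[(a)] each $x\in\calX(t)$ has some $v\in T^t_x\calX$ with $(t,x,v)\in W$;
\item[(b)] $\|v\|\le c(t)(1+\|x\|)$ whenever $(t,x,v)\in W$.
\end{itemize}
Then some polygon $p:[0,1]\to\bbR^n$ with $p(0)=x_0$ follows $W$. It satisfies $\|\dot p\|\le Rc$ almost everywhere, where $R:=(1+\|x_0\|)\exp\int_0^1c$.
\end{lemma}

\begin{proof}
By (b) and Gronwall's inequality, a polygon that starts at $x_0$ and follows $W$ satisfies $1+\|p(t)\|\le R$ as long as $t\le1$. With (b), this gives the bound on $\dot p$.

Call $(s,y)$ \emph{reachable} if $y\in\calX(s)$ and such a polygon on $[0,s]$ ends at $y$. It suffices to find a reachable pair with $s\ge1$. Suppose there is none. Then the reachable pairs form a bounded set, which contains $(0,x_0)$. Let $(\tau,\xi)$ be a point of its closure with the largest time coordinate. We have $\tau\in[0,1]$, and $\xi\in\calX(\tau)$ since the graph of $\calX$ is closed.

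By (a), there are $v\in T^\tau_\xi\calX$ and open balls $U\ni(\tau,\xi)$ and $V\ni v$ with $U\times V\subset W$. Since $v$ is a limit of slopes, there is $(s',y')\in U$ with
\[
s'>\tau,\qquad y'\in\calX(s'),\qquad\frac{y'-\xi}{s'-\tau}\in V.
\]
Take a reachable $(s,y)\in U$ so close to $(\tau,\xi)$ that also $\frac{y'-y}{s'-s}\in V$, and note that $s\le\tau<s'$. The segment from $(s,y)$ to $(s',y')$ lies in $U$ and has its slope in $V$. Appending it shows that $(s',y')$ is reachable, which contradicts the maximality of $\tau$.
\end{proof}

\subsection{Thin open neighborhoods}

For $G\subset\bbR\times\bbR^q$ we write $G(t):=\{z\mid(t,z)\in G\}$. We now enclose $G$ in an open set whose points are, up to an error that is small in $L^1$, close to points of $G$ \emph{with the same time coordinate}.

\begin{lemma}\label{lem:open}
Let $G\subset\bbR\times\bbR^q$ be jointly measurable and $\epsilon>0$. There are an open set $W\supset G$ and a measurable $e:\bbR\to[0,\infty]$ with $\int e\le\epsilon$ such that every $(t,z)\in W$ satisfies
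\begin{equation}\label{eq:alt}
d(z,G(t))<\epsilon\qquad\text{or}\qquad1+\|z\|\le e(t).
\end{equation}
\end{lemma}

\begin{proof}
Cover $\bbR^q$ by open balls $Q_1,Q_2,\ldots$ of diameter $\epsilon$ and put $r_i:=1+\sup_{z\in Q_i}\|z\|$. The set $A_i:=\{t\mid G(t)\cap Q_i\ne\emptyset\}$ is the projection of $G\cap(\bbR\times Q_i)$, hence measurable. Choose an open $O_i\supset A_i$ with $|O_i\setminus A_i|\le2^{-i}\epsilon/r_i$ and set
\[
W:=\bigcup\nolimits_iO_i\times Q_i,\qquad e:=\sum\nolimits_ir_i\mathbf 1_{O_i\setminus A_i}.
\]
Then $W$ is open, $W\supset G$ and $\int e\le\epsilon$. A point $(t,z)\in O_i\times Q_i$ satisfies the first alternative in~\eqref{eq:alt} if $t\in A_i$, and the second otherwise.
\end{proof}

\begin{remark}
Lemma~\ref{lem:open} takes over the role usually played by Scorza-Dragoni type theorems~\cite{jarnik}. Enlarging countably many measurable sets to open ones is the device behind the textbook proofs of the theorems of Lusin~\cite{oxtoby} and Vitali--Carath\'eodory~\cite{rudin}. In viability theory, Bothe applies it to a scalar growth bound~\cite[Prop~2.7]{bothe26}. We will apply it to the whole graph of the dynamics.
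\end{remark}

\section{Projected Dynamical Systems}\label{sec:pds}

We recall the dynamics and the solution concept of~\cite{source}.

\begin{definition}[Projected vector field]
For $f:\bbR^n\times\bbR\to\bbR^n$ and $x\in\calX(t)$, let
\[
\Pi_\calX f(x,t):=\argmin_{v\in T^t_x\calX}\|v-f(x,t)\|.
\]
For $x\notin\calX(t)$, let $\Pi_\calX f(x,t):=\emptyset$.
\end{definition}

\begin{definition}[Krasovskii solution]
A \emph{Krasovskii solution} of $\dot x\in\Pi_\calX f(x,t)$ is a function $x$, absolutely continuous on compact intervals, such that for almost every $t$
\begin{equation}\label{eq:kras}
\dot x(t)\in\bigcap_{\epsilon>0}\cocl\,\Pi_\calX f\big(x(t)+\epsilon\bbB,\,t\big).
\end{equation}
\end{definition}

\begin{thm}[Existence of Krasovskii solutions]\label{thm:main}
Assume that
\begin{itemize}
\item the domain $\calX:\bbR\rightrightarrows\bbR^n$ is forward Lipschitz continuous, with non-empty values and a closed graph, and
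\item the vector field $f:\bbR^n\times\bbR\to\bbR^n$ is jointly measurable and, for a locally integrable $\ell:[0,\infty)\to[0,\infty]$,
\begin{equation}\label{eq:growth}
\|f(x,t)\|\le\ell(t)(1+\|x\|)
\end{equation}
for all $t\ge0$ and $x\in\calX(t)$.
\end{itemize}
Then every $x_0\in\calX(0)$ is the initial value of a Krasovskii solution $x:[0,\infty)\to\bbR^n$ of $\dot x\in\Pi_\calX f(x,t)$ with $x(t)\in\calX(t)$ for all $t\ge0$.
\end{thm}

\begin{remark}[Relation to the original statement]
In~\cite[Thm~2]{source}, $f$ is measurable in $t$ and Lipschitz in $x$, say with constant $\kappa$. Such an $f$ is jointly measurable, being the pointwise limit of $f(\lfloor jx\rfloor/j,t)$ as $j\to\infty$. It satisfies~\eqref{eq:growth} with $\ell(t)=\kappa+\|f(0,t)\|$, so Theorem~\ref{thm:main} applies as soon as $f(0,\cdot)$ is locally integrable on $[0,\infty)$.

This last condition is not listed in~\cite{source}, but the proof there relies on it for integrable boundedness, and the statement is false without it. Indeed, for $\calX\equiv\bbR^n$ the inclusion~\eqref{eq:kras} reads $\dot x=f(x,t)$, and any solution makes
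\[
\|f(0,t)\|\le\|\dot x(t)\|+\kappa\|x(t)\|
\]
locally integrable. For instance, there is no solution if $n=1$ and $f(x,t)=1/t$ for $t>0$. Thus Theorem~\ref{thm:main} covers every vector field for which the assertion of~\cite[Thm~2]{source}, which concerns all admissible domains, is true.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to find a solution on $[0,1]$ that stays in $\calX$, because we can then restart from $x(1)\in\calX(1)$ on $[1,2]$, and so on.

\emph{Step 1: The graph.} Let
\[
G:=\{(t,x,v)\mid t\in[0,1],\ v\in\Pi_\calX f(x,t)\}.
\]
By Lemma~\ref{lem:dist}, $G$ is described by the conditions $t\in[0,1]$, $x\in\calX(t)$,
\[
\rho(t,x,v)=0,\qquad\|v-f(x,t)\|=\rho(t,x,f(x,t)),
\]
so it is jointly measurable. The same lemma shows that $\Pi_\calX f(x,t)\ne\emptyset$ for $x\in\calX(t)$. With $m:=L+2\ell$, it also gives, for all $(t,x,v)\in G$,
\begin{equation}\label{eq:Gbound}
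\|v\|\le L+2\|f(x,t)\|\le m(t)(1+\|x\|).
\end{equation}

\emph{Step 2: The polygons.} For $k\ge1$, apply Lemma~\ref{lem:open} to $G$ with $z=(x,v)$ and $\epsilon=2^{-k}$ to obtain $W_k$ and $e_k$. The function
\[
c:=1+2m+\sum\nolimits_ke_k
\]
is integrable on $[0,1]$. Each $W_k$ satisfies the hypotheses of Lemma~\ref{lem:poly} with this $c$. Condition (a) holds because $W_k\supset G$. Condition (b) holds because, by~\eqref{eq:alt} and~\eqref{eq:Gbound}, every $(t,x,v)\in W_k$ with $t\in[0,1]$ satisfies
\[
\|v\|\le1+m(t)(2+\|x\|)\qquad\text{or}\qquad\|v\|\le e_k(t).
\]
We obtain polygons $p_k$ on $[0,1]$ that start at $x_0$, follow $W_k$, and satisfy $\|\dot p_k\|\le Rc$ almost everywhere, with $R$ independent of $k$.

For almost every $t$, the series $\sum_ke_k(t)$ converges. Then $e_k(t)<1$ for large $k$, which rules out the second alternative in~\eqref{eq:alt}. Hence, for almost every $t\in[0,1]$,
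\begin{equation}\label{eq:close}
d\big((p_k(t),\dot p_k(t)),\,G(t)\big)\to0.
\end{equation}

\emph{Step 3: The limit.} We finish with the classical convergence argument for differential inclusions~\cite{aubincellina}. By weak compactness, after passing to a subsequence, $\dot p_k$ converges weakly in $L^1$ to some $u$, and suitable $\tilde u_j\in\co\{\dot p_k\mid k\ge j\}$ converge to $u$ almost everywhere. Weak convergence gives, for every $t\in[0,1]$,
\[
p_k(t)\to x(t):=x_0+\int_0^tu(s)\,ds.
\]

Almost every $t$ satisfies both~\eqref{eq:close} and $\tilde u_j(t)\to u(t)=\dot x(t)$. Fix such a $t$. By~\eqref{eq:close}, there are $y_k\in\calX(t)$ and $v_k\in\Pi_\calX f(y_k,t)$ with
\[
y_k\to x(t)\qquad\text{and}\qquad\|v_k-\dot p_k(t)\|\to0.
\]
For any $\epsilon>0$, the closed convex set $C:=\cocl\,\Pi_\calX f(x(t)+\epsilon\bbB,t)$ contains $v_k$ for large $k$, so $d(\dot p_k(t),C)\to0$. Since $d(\cdot,C)$ is convex, also $d(\tilde u_j(t),C)\to0$, and therefore $\dot x(t)\in C$. This proves~\eqref{eq:kras}.

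Finally, $y_k\to x(t)$ shows that $x(t)\in\calX(t)$ for almost every $t\in[0,1]$. As $x$ is continuous and the graph of $\calX$ is closed, this holds for every $t\in[0,1]$. \hfill$\square$

\section{Application to Power Systems}\label{sec:app}

Since Theorem~\ref{thm:main} does not require continuity of $f$ in $x$, it also covers feedback laws derived from non-smooth costs. As a minimal example, consider a generator whose output $x$ is confined to $\calX(t)=[0,a(t)]$. Suppose that the available capacity $a\ge0$ is right-continuous and that $a(t)+Lt$ is nondecreasing. Capacity may then be added abruptly but is lost at a rate of at most $L$. Condition~\eqref{eq:fl} holds, and the graph of $\calX$ is closed because $a$ is upper semicontinuous.

Let the output be adjusted according to $f(x,t)=\pi(t)-\gamma(x)$, where the price $\pi$ is locally integrable and the marginal cost $\gamma$ is a step function with finitely many steps. This field is not Lipschitz in $x$, but it is jointly measurable and satisfies~\eqref{eq:growth} with $\ell=|\pi|+\max|\gamma|$. Hence every feasible initial output gives rise to a feasible Krasovskii solution on $[0,\infty)$.

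\section{Conclusion}

We proved the existence theorem of~\cite{source} directly, by building polygons inside thin open neighborhoods of the graph of the projected vector field. The projection and the forward Lipschitz condition enter only in Step~1. The remaining steps therefore apply to any set-valued field on the closed graph of $\calX$ that has a jointly measurable graph, obeys an integrable linear growth bound, and contains a temporal tangent vector at every point.

\end{document}
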